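\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\At}{\tilde{\mathcal{A}}}
\newcommand{\QB}{\mathcal{Q}_{\mathrm{BPT}}}
\newcommand{\LB}{\mathcal{L}_{\mathrm{BPT}}}
\newcommand{\GB}{\mathcal{G}_{\alpha,\beta}}
\newcommand{\uu}{\mathbf{u}}

\begin{document}

\title{\bf A short convergence proof for a two-parameter block splitting of
double saddle point systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\hrulefill\\
{\bf Abstract.}
Makhdomi, Salkuyeh and Ahmadnasab stated a necessary and sufficient condition
for the convergence of a block iteration with two positive parameters. It
concerns double saddle point systems whose blocks $A$ and $D$ are symmetric
positive definite and whose constraint block $B$ has full row rank. We give a
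short proof of both directions, based on one scalar identity and the
intermediate value theorem. No quadratic equation or root criterion is used.
The proof also shows that their condition, which involves the eigenvectors of
the iteration matrix, amounts to the positive definiteness of one explicit
matrix. The same computation yields their theorem that the preconditioned
matrix has a real, positive and explicitly bounded spectrum when $BB^T=I$ and
$\alpha/\beta\le\lambda_{\min}^2(A)/4$.

\noindent\hrulefill

\section{Introduction}

The equilibrium of a liquid crystal in an electric field is described by a
director field of unit length, coupled to an electric potential. After finite
element discretization, each Newton step for this constrained problem requires
the solution of a double saddle point system~\cite{Ramage}
\begin{equation}\label{org}
\At\uu\equiv
\begin{pmatrix} A&B^T&C^T\\ B&0&0\\ C&0&-D\end{pmatrix}\uu=\mathbf{d}.
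\end{equation}
We assume throughout that $A\in\mathbb{R}^{n\times n}$ and
$D\in\mathbb{R}^{p\times p}$ are symmetric positive definite (SPD) and that
$B\in\mathbb{R}^{m\times n}$ has full row rank. The matrix
$C\in\mathbb{R}^{p\times n}$ is arbitrary.

Beik and Benzi~\cite{Beik} studied the solvability of~\eqref{org} and analyzed
several block preconditioners for it. Uzawa-type iterations followed
in~\cite{BenziBeik}. More recently, Makhdomi, Salkuyeh and
Ahmadnasab~\cite{MSA}, who also review the intervening work, proposed the block
preconditioner with two parameters (BPT). It comes from the splitting
$\At=\QB-\LB$, where $\alpha,\beta>0$ and
\[
\QB=\begin{pmatrix} A+\alpha B^TB&B^T&0\\ B&-\beta I&0\\ C&0&-D\end{pmatrix},
\qquad
\LB=\begin{pmatrix} \alpha B^TB&0&-C^T\\ 0&-\beta I&0\\ 0&0&0\end{pmatrix}.
\]
Their main result~\cite[Theorem~1]{MSA} characterizes the convergence of
\begin{equation}\label{iter}
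\uu^{(k+1)}=\GB\uu^{(k)}+\QB^{-1}\mathbf{d},\qquad \GB=\QB^{-1}\LB .
\end{equation}
Their proof, the only one we know of, eliminates two of the three blocks of an
eigenvector, derives a quadratic equation for the eigenvalue, and applies the
root criterion of Young~\cite{Young}. A second quadratic equation, treated by
cases, gives their spectral bound~\cite[Theorem~3]{MSA}.

In this note we reprove both theorems by keeping the second block of the
eigenvector. The eigenvalue then satisfies a \emph{linear} equation in which the
coupling term is purely imaginary, and the convergence condition is read off by
taking moduli. A continuity argument gives the converse, which the root
criterion alone does not supply (see Remark~\ref{compare}).

The two statements, the eigenvector equations and the quantities $a,b,c$ below
are due to~\cite{MSA}. Negating the constraint row so that the coupling becomes
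skew-symmetric is a standard device; see Benzi, Golub and Liesen~\cite{BGL}. In
Section~\ref{sec3} we use the classical fact that both forms of a Hermitian
pencil vanish on an eigenvector with a nonreal eigenvalue. Related conditions
for a saddle point matrix to have a real spectrum were obtained by Benzi and
Simoncini~\cite{BS} and by Liesen and Parlett~\cite{LP}. Our contribution is the
application of these tools to the BPT splitting, together with the matrix form
of the convergence condition.

We write $\rho(M)$ and $\Lambda(M)$ for the spectral radius and the spectrum of
$M$. For symmetric $M$, the extreme eigenvalues are $\lambda_{\min}(M)$ and
$\lambda_{\max}(M)$, and $M\succ N$ ($M\succeq N$) means that $M-N$ is positive
definite (semidefinite). The Euclidean norm is $\|\cdot\|$, the conjugate
transpose of $x$ is $x^*$, and $(x;y;z)$ is a stacked column vector. We put
$S=C^TD^{-1}C\succeq0$ and, for nonzero $x\in\mathbb{C}^n$,
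\begin{equation}\label{abc}
a=x^*Ax>0,\qquad b=\|Bx\|^2\ge0,\qquad c=x^*Sx\ge0 .
\end{equation}

Section~\ref{sec2} proves the convergence theorem, Section~\ref{sec3} proves the
spectral bound, and Section~\ref{sec4} concludes.

\section{Convergence of the block iteration}\label{sec2}

We begin with a block elimination. For $t\ge0$, the equation
$(\QB+t\LB)(x;y;z)=0$ holds if and only if
\begin{equation}\label{kernel}
y=\frac{Bx}{\beta(1+t)},\qquad z=D^{-1}Cx,\qquad H(t)x=0,
\end{equation}
where
\[
H(t)=A+\Bigl(\alpha(1+t)+\frac{1}{\beta(1+t)}\Bigr)B^TB-tS .
\]
Indeed, the last two block rows give $y$ and $z$, and the first then reads
$H(t)x=0$. Since $H(0)\succ0$, the matrix $\QB$ is nonsingular and~\eqref{iter}
is well defined. The next lemma contains the identity on which both theorems
rest.

\begin{lemma}\label{lem}
Let $\lambda\ne0$ be an eigenvalue of $\GB$, with a possibly complex eigenvector
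$(x;y;z)$. Put $s=\alpha b+\beta\|y\|^2$ and $g=x^*B^Ty$. Then $x\neq0$ and
\begin{equation}\label{key}
s-c=\lambda\,(s+a+g-\bar g).
\end{equation}
\end{lemma}

\begin{proof}
The third block row of $\LB(x;y;z)=\lambda\QB(x;y;z)$ gives $z=D^{-1}Cx$. The
first row and the negative of the second are then
\begin{align}
\alpha B^TBx-Sx&=\lambda\,(Ax+\alpha B^TBx+B^Ty),\label{row1}\\
\beta y&=\lambda\,(\beta y-Bx).\label{row2}
\end{align}
If $x=0$, then $z=0$ and $B^Ty=0$, so that $y=0$ as well, which is impossible.
Multiplying~\eqref{row1} by $x^*$, multiplying~\eqref{row2} by $y^*$, and adding
gives~\eqref{key}.
\end{proof}

Note that $g-\bar g$ is purely imaginary and that $s-c<s+a$. Hence~\eqref{key}
excludes $\lambda=1$, and $\At=\QB(I-\GB)$ is nonsingular. Each step
of~\eqref{iter} multiplies the error by $\GB$, so the iteration converges to the
solution from every initial guess if and only if $\rho(\GB)<1$. Here we use the
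standard fact that $M^k\to0$ if and only if $\rho(M)<1$
\cite[Theorem~5.6.12]{Horn}.

The equivalence of (i) and (ii) below is~\cite[Theorem~1]{MSA}, where $C$ is
additionally assumed to be rank-deficient.

\begin{theorem}\label{th1}
Suppose that $A$ and $D$ are SPD, $B$ has full row rank, and $\alpha,\beta>0$.
Set $\gamma=2\alpha+\frac1{2\beta}$, and let $\mathcal{D}$ be the set of unit
vectors $x\in\mathbb{R}^n$ that occur as the first block of an eigenvector of
$\GB$. The following are equivalent:
\begin{enumerate}
\item[\rm(i)] the iteration~\eqref{iter} converges to the unique solution
of~\eqref{org} from every initial guess;
\item[\rm(ii)] $c-a<\gamma b$ for every $x\in\mathcal{D}$, with $a,b,c$ as
in~\eqref{abc};
\item[\rm(iii)] $A+\gamma B^TB\succ C^TD^{-1}C$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: (iii) implies (i) and (ii).}
Consider any eigenpair of $\GB$ with $|\lambda|\ge1$. Taking moduli
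in~\eqref{key} gives $|s-c|\ge s+a$. As $s-c<s+a$, this means $c-s\ge s+a$.
By~\eqref{row2}, $Bx=\beta(1-\lambda^{-1})y$, so $b\le4\beta^2\|y\|^2$.
Therefore
\begin{equation}\label{bad}
c-a\;\ge\;2s\;=\;2\alpha b+2\beta\|y\|^2\;\ge\;\gamma b .
\end{equation}
Condition (iii) says that $c-a<\gamma b$ for all nonzero $x\in\mathbb{C}^n$.
It therefore rules out such an eigenpair, which gives (i), and it contains (ii).

\medskip\noindent
\textbf{Step 2: if (iii) fails, so do (i) and (ii).}
In this case $H(1)=A+\gamma B^TB-S$ is not positive definite, while
$H(0)\succ0$. The continuous function $\lambda_{\min}(H(t))$ thus vanishes at
some $t\in(0,1]$. Take a real unit vector $x$ with $H(t)x=0$.
By~\eqref{kernel}, it extends to a real eigenvector of $\GB$ with eigenvalue
$-1/t\le-1$, so (i) fails. This $x$ lies in $\mathcal{D}$ and
satisfies~\eqref{bad}, so (ii) fails too.
\end{proof}

\begin{remark}\label{compare}
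Lemma~\ref{lem} and Step~1 take the place of the whole argument in~\cite{MSA}.
That argument quotes the nonsingularity of $\At$ from~\cite{Beik}, derives
\[
(\beta a+\alpha\beta b+b)\lambda^2-\beta(a+2\alpha b-c)\lambda
+\beta(\alpha b-c)=0,
\]
and resolves the two inequalities of Young's criterion for its roots to lie in
the open unit disk.

Step~2 has no counterpart there, and it settles three points that the root
criterion leaves open. First, the criterion concerns both roots, although only
one need be an eigenvalue: for $b=0$ the roots are $-c/a$ and $1$. Second,
$\mathcal{D}$ contains vectors belonging to the eigenvalue $0$, for which the
quadratic is not derived. Third, (ii) tests only real vectors, whereas $\GB$ may
have nonreal eigenvalues. Theorem~\ref{th1} and its proof remain valid if
complex vectors are admitted in $\mathcal{D}$.
\end{remark}

\begin{remark}
By (iii), convergence depends on the parameters only through $\gamma$. If
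$A\succ C^TD^{-1}C$, it holds for all $\alpha,\beta>0$, as observed
in~\cite[Remark~1]{MSA}.
\end{remark}

\section{Spectral analysis of the preconditioned matrix}\label{sec3}

Identity~\eqref{key} was obtained by adding two scalar equations. Subtracting
them instead shows when the spectrum is real. The final assertion of the next
theorem is~\cite[Theorem~3]{MSA}, with the normalization $BB^T=I$ used in its
proof written out.

\begin{theorem}\label{th2}
Under the assumptions of Theorem~\ref{th1}, suppose that
\begin{equation}\label{realcond}
A+S\succeq2\sqrt{\alpha/\beta}\;B^TB .
\end{equation}
Then the eigenvalues of $\QB^{-1}\At$ are real, and
\[
\Lambda\bigl(\QB^{-1}\At\bigr)\subset
\Bigl(0,\;1+\frac{\lambda_{\max}(C^TD^{-1}C)}{\lambda_{\min}(A)}\Bigr].
\]
In particular, this holds if $BB^T=I$ and
$\alpha/\beta\le\frac14\lambda_{\min}^2(A)$.
\end{theorem}

\begin{proof}
The eigenvalues are $\mu=1-\lambda$ with $\lambda\in\Lambda(\GB)$. Since $\mu=1$
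lies in the interval, let $\lambda\neq0$ and use the notation of
Lemma~\ref{lem}.

Suppose that $g$ is not real. By~\eqref{key}, neither is $\lambda$. Subtracting
$y^*$ times~\eqref{row2} from $x^*$ times~\eqref{row1} gives
\[
r=\lambda\,(r+a+c+2\operatorname{Re}g),\qquad
\text{where } r=\alpha b-c-\beta\|y\|^2 .
\]
Both $r$ and the bracket are real, so both vanish. Thus
$\beta\|y\|^2\le\alpha b$ and
\[
a+c=-2\operatorname{Re}g<2|g|\le2\sqrt b\,\|y\|\le2\sqrt{\alpha/\beta}\;b,
\]
contrary to~\eqref{realcond}. Hence $g$ is real, and~\eqref{key} yields
\[
\mu=\frac{a+c}{a+s}\in\Bigl(0,\;1+\frac ca\Bigr],\qquad
\frac ca\le\frac{\lambda_{\max}(S)}{\lambda_{\min}(A)} .
\]
Finally, if $BB^T=I$ and $\alpha/\beta\le\frac14\lambda_{\min}^2(A)$, then
$2\sqrt{\alpha/\beta}\,B^TB\preceq\lambda_{\min}(A)I\preceq A+S$.
\end{proof}

\begin{remark}
The relation $BB^T=I$ belongs to the liquid crystal setting of~\cite{MSA} but is
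not repeated in the statement of their Theorem~3. Some normalization of $B$ is
needed. Take $A=2I_3$, $B=(2,0,0)$, $C=(0,0,0)$, $D=1$ and $\alpha=\beta=1$, so
that $\alpha/\beta=\frac14\lambda_{\min}^2(A)$. The first and fourth coordinates
decouple from the others in $\At-\mu\QB$, and the corresponding block has
determinant
\[
\det\begin{pmatrix}2-6\mu&2-2\mu\\ 2-2\mu&\mu\end{pmatrix}
=-2\,(5\mu^2-5\mu+2),
\]
whose roots are not real.
\end{remark}

\section{Conclusion}\label{sec4}

For SPD blocks $A$ and $D$, a block $B$ of full row rank and positive
parameters, the BPT iteration converges from every initial guess exactly when
$A+(2\alpha+\frac1{2\beta})B^TB-C^TD^{-1}C$ is positive definite, and this is
equivalent to the eigenvector condition of~\cite{MSA}. Sufficiency follows by
taking moduli in~\eqref{key}, and necessity follows from the intermediate value
theorem. Under~\eqref{realcond}, the same identity expresses each eigenvalue
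$\mu\ne1$ of the preconditioned matrix as $(a+c)/(a+s)$, which gives positivity
and the upper bound at once.

\begin{thebibliography}{9}

\bibitem{Beik}
F.~P.~A. Beik and M.~Benzi, Iterative methods for double saddle point systems,
\emph{SIAM J. Matrix Anal. Appl.} 39 (2018), 902--921.

\bibitem{BenziBeik}
M.~Benzi and F.~P.~A. Beik, Uzawa-type and augmented Lagrangian methods for
double saddle point systems, in \emph{Structured Matrices in Numerical Linear
Algebra}, Springer, 2019.

\bibitem{BGL}
M.~Benzi, G.~H. Golub and J.~Liesen, Numerical solution of saddle point
problems, \emph{Acta Numer.} 14 (2005), 1--137.

\bibitem{BS}
M.~Benzi and V.~Simoncini, On the eigenvalues of a class of saddle point
matrices, \emph{Numer. Math.} 103 (2006), 173--196.

\bibitem{Horn}
R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd ed., Cambridge
University Press, 2013.

\bibitem{LP}
J.~Liesen and B.~N. Parlett, On nonsymmetric saddle point matrices that allow
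conjugate gradient iterations, \emph{Numer. Math.} 108 (2008), 605--624.

\bibitem{MSA}
M.~Makhdomi, D.~K. Salkuyeh and M.~Ahmadnasab, A block preconditioner with two
parameters for double saddle point systems in liquid crystal director modeling,
arXiv:2608.09603, 2026.

\bibitem{Ramage}
A.~Ramage and E.~C. Gartland, Jr., A preconditioned nullspace method for liquid
crystal director modeling, \emph{SIAM J. Sci. Comput.} 35 (2013), B226--B247.

\bibitem{Young}
D.~M. Young, \emph{Iterative Solution of Large Linear Systems}, Academic Press,
1971.

\end{thebibliography}

\end{document}
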